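# Generalized variational inequalities with monotone self-mappings and the angles of the constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex set with nonempty interior in a Hilbert space, and let $g$ map $C$ onto itself. We ask when the generalized variational inequality $\langle Tu,v-g(u)\rangle\ge0$, $v\in C$, differs from the classical one. The two problems coincide for all $T$ and all strictly monotone $g$ if and only if $C$ is non-obtuse, that is, an intersection of half-spaces whose outer normals have pairwise nonpositive inner products. Otherwise uniqueness fails for some strongly monotone linear $T$ and some $g$ with $I-g$ a contraction. The critical contraction constant is found for polygons and circumscribed polytopes. For a compact convex body $K\subset\mathbb R^d$, we also consider strongly monotone Lipschitz problems on $K^m$ in which $g$ acts on each factor and $I-g$ is a contraction. If $K$ is non-obtuse, a fixed normalized residual is reached with a number of evaluations of $T$ independent of $m$. If not, $2^{\Omega(m)}$ evaluations are necessary for a suitable $g$ and suitable fixed constants.

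**MSC:** 47H05; 47J20; 47J25; 52A07

**Keywords:** generalized variational inequality; monotone mapping; normal cone; dihedral angle; oracle complexity

## 1 Introduction

The variational inequality of Stampacchia [1] is a standard model of equilibrium under convex constraints. Noor [2] extended it by placing a second mapping $g$ in the test vector, and the resulting problem has a large literature; see the survey [3]. Its uniqueness and convergence theory ties the operator $T$ to $g$. One assumes that $T$ is monotone or strongly monotone relative to $g$, or that the constants of the two mappings satisfy a joint inequality [2–5].

Projection methods for systems of variational inequalities were studied by Verma [6], Chang *et al.* [7] and Huang and Noor [8]. Zhang [9] then gave a three-step algorithm for a system of generalized inequalities. The Lipschitz hypothesis on the multivariate operators in this literature has been criticized [10], but it plays no part here. We are concerned with another feature of [9]: the mappings $g$ are close to the identity and send the constraint set into itself. As explained below, they must send it onto itself if the algorithm is to be defined for all data.

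In this paper, we ask whether such a mapping changes the problem at all. For closed convex sets with nonempty interior, the answer depends on the angles of the set.

- Every strictly monotone mapping of the set onto itself can be deleted from the test vector if and only if the set is non-obtuse. On these sets no condition linking $T$ and $g$ is needed for unique solvability (Theorem 3.1).
- On the other sets, we bound the critical Lipschitz constant of $I-g$ by two angles (Theorem 3.3). The bounds agree for polygons and circumscribed polytopes.
- On the powers $K^m$ of a compact convex body in $\mathbb R^d$, the same condition separates dimension-free from exponential worst-case complexity for strongly monotone Lipschitz operators (Theorem 3.5). For example, products of squares are easy, whereas products of regular pentagons are hard.

Polytopes without obtuse dihedral angles were classified by Coxeter [11], and the corresponding cones occur in the theory of isotone projections [12]. The closest results that we know on monotone mappings come from optimal transport. Sei [13] and Jhaveri [14] use reflection symmetry to show that certain gradient mappings respect the faces of a cube or the sides of a rectangle. Collins and Tong [15] distinguish acute, right and obtuse corners for optimal maps between planar cones. Our argument needs neither a potential nor a symmetry. Our lower bound is a reduction from Rubinstein's Euclidean version [16] of the fixed point bound of Hirsch, Papadimitriou and Vavasis [17]. That bound is applied in [18] to Lipschitz variational inequalities without monotonicity. Here both $T$ and $g$ are strongly monotone.

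Throughout, $H$ is a real Hilbert space and $C\subset H$ is a *convex body*, by which we mean a closed convex set with nonempty interior, possibly unbounded. We write $P_C$ for the metric projection and
$$N_C(u)=\{n\in H:\langle n,v-u\rangle\le0\ \ \forall v\in C\}$$
for the normal cone at $u\in C$.

For $T,f:C\to H$, $g:C\to C$ and $\lambda>0$, the three-operator problem of [9] asks for $u\in C$ with
$$\langle g(u)-f(u)+\lambda Tu,\ v-g(u)\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
Equivalently, $g(u)=P_C(f(u)-\lambda Tu)$. After renaming the operator, (1.1) takes the form
$$\langle Tu,\ v-g(u)\rangle\ge0,\quad\forall v\in C,\tag{1.2}$$
which we compare with the classical problem
$$\langle Tu,\ v-u\rangle\ge0,\quad\forall v\in C.\tag{1.3}$$
For $T_i:C^3\to H$, $f_i:C\to H$, $g_i:C\to C$ and fixed $s,t,r>0$, the system of [9] in projection form is
$$\begin{cases}g_1(x)=P_C(f_1(y)-sT_1(y,z,x)),\\ g_2(y)=P_C(f_2(z)-tT_2(z,x,y)),\\ g_3(z)=P_C(f_3(x)-rT_3(x,y,z)).\end{cases}\tag{1.4}$$

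We use the following terms.

(1) $T$ is *strictly monotone* if $\langle Tx-Ty,x-y\rangle>0$ whenever $x\ne y$. It is *$\mu$-strongly monotone*, where $\mu>0$, if this inner product is at least $\mu\|x-y\|^2$.

(2) For $0\le\theta<1$, $\mathcal G_\theta(C)$ is the set of mappings $g$ of $C$ onto $C$ for which $I-g$ is $\theta$-Lipschitz. The union of these sets is $\mathcal G(C)$. Its members are strongly monotone, $2$-Lipschitz homeomorphisms of $C$.

(3) $g:C\to C$ is *removable* if $N_C(g(u))=N_C(u)$ for all $u\in C$.

Problems (1.2) and (1.3) say that $-Tu\in N_C(g(u))$ and $-Tu\in N_C(u)$, respectively. Hence $g$ is removable exactly when they have the same solutions for every $T$.

## 2 Preliminaries

We first recall the algorithm that leads to the class $\mathcal G(C)$.

**Algorithm 2.1** [9] Given $(x_0,y_0,z_0)\in C^3$ and $\alpha_n\in[0,1]$, determine the next iterate in $C^3$ from
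$$\begin{cases}x_{n+1}=x_n+\alpha_n\big(P_C(f_1(y_n)-sT_1(y_n,z_n,x_n))-g_1(x_n)\big),\\ g_3(z_{n+1})=P_C(f_3(x_{n+1})-rT_3(x_{n+1},y_n,z_n)),\\ g_2(y_{n+1})=P_C(f_2(z_{n+1})-tT_2(z_{n+1},x_n,y_n)).\end{cases}$$

In [9], the relaxed cocoercivity and Lipschitz assumptions on $g_i$ serve to make $I-g_i$ a contraction. We assume only this consequence. Surjectivity cannot be avoided: if $w\in C\setminus g(C)$, $f=I$ and $Tu=(u-w)/\lambda$, then (1.1) becomes the unsolvable equation $g(u)=w$. The two implicit steps of Algorithm 2.1 fail in the same way.

**Definition 2.2** A convex body is *non-obtuse* if it can be written as
$$C=\{x:\langle a_i,x\rangle\le b_i,\ i\in J\},\qquad\|a_i\|=1,\quad\langle a_i,a_j\rangle\le0\ \ (i\ne j).\tag{2.1}$$
The index set $J$ may be empty or infinite.

A *facet* of $C$ is a set $F=C\cap\Pi$, where $\Pi$ is a supporting hyperplane and $F$ has nonempty interior $\operatorname{ri}F$ relative to $\Pi$. Its *normal* is the outer unit normal $a$ of $\Pi$. Near each point of $\operatorname{ri}F$, the body coincides with a half-space. We call $C$ *faceted* if the union of its facets is dense in $\partial C$.

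A boundary point of a convex body is *touched* if it belongs to a closed ball of positive radius contained in the body. A *ridge point* of $C$ is a touched boundary point $p$ of a facet $F$, where $F$ is regarded as a convex body in its hyperplane $\Pi$. Let $\nu$ be the outer unit normal at $p$, within $\Pi$, of the touching ball. The closed convex cone $N_C(p)$ lies in $\mathbb Ra+\mathbb R_+\nu$, contains $a$, and contains no line. Therefore
$$N_C(p)=\operatorname{cone}\{a,\ (\cos\omega)a+(\sin\omega)\nu\}\tag{2.2}$$
for some $\omega\in[0,\pi)$, called the *exterior angle* at $p$.

**Definition 2.3** Suppose that $C$ is faceted. Let $\varphi(C)$ be the infimum of the angles between normals of distinct facets, and let $\psi(C)$ be the infimum of the exterior angles at ridge points. Each is replaced by $\pi/2$ if it exceeds $\pi/2$ or is taken over the empty set. If $C$ is not faceted, put $\varphi(C)=\psi(C)=0$.

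For a polytope, an exterior angle is the angle between the normals of two adjacent facets, that is, $\pi$ minus their dihedral angle.

The next two lemmas are known.

**Lemma 2.4** *Let $S$ be a nonempty subset of a Hilbert space $H$.*

(a) [19, 20] *Every $\theta$-Lipschitz mapping $S\to H$ has a $\theta$-Lipschitz extension to $H$.*

(b) [21] *If $S$ is closed, the points having a nearest point in $S$ are dense in $H$.*

**Lemma 2.5** [16, Section 4.2] *There are absolute constants $\Lambda,\varepsilon_0>0$ with the following property. Consider an algorithm, possibly randomized, which is given oracle access to an arbitrary $\Lambda$-Lipschitz mapping $\Phi:[0,1]^m\to[0,1]^m$ and finds $o\in[0,1]^m$ with $\|\Phi(o)-o\|\le\varepsilon_0\sqrt m$. Then it requires $2^{\Omega(m)}$ evaluations of $\Phi$ in the worst case. All norms are Euclidean.*

We also need three geometric lemmas.

**Lemma 2.6** *Let $C$ be a convex body.*

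(a) *The touched points are dense in $\partial C$.*

(b) *Let $c\in\operatorname{int}C$ and $x\notin C$, and let $q$ be the point where $[c,x]$ meets $\partial C$. Then $\langle n,x-p\rangle>0$ for all $p\in\partial C$ sufficiently close to $q$ and all unit vectors $n\in N_C(p)$.*

*Proof* (a) Let $p_0\in\partial C$ and $\varepsilon>0$. By Lemma 2.4(b), some $q\in\operatorname{int}C$ with $\|q-p_0\|<\varepsilon$ has a nearest point $p$ in $\partial C$. This point is touched, and $\|p-p_0\|<2\varepsilon$.

(b) Let $C$ contain the closed ball of radius $R$ about $c$. Then $\langle n,p-c\rangle\ge R$. Writing $x=q+t(q-c)$ with $t>0$, we obtain
$$\langle n,x-p\rangle=(1+t)\langle n,q-p\rangle+t\langle n,p-c\rangle\ge tR-(1+t)\|q-p\|.\qquad\square$$

For polytopes, the following fact is classical; cf. [11].

**Lemma 2.7** *If $\psi(C)=\pi/2$, then $C$ is non-obtuse.*

*Proof* The body is faceted. By Lemma 2.6(b), it is the intersection of the half-spaces determined by its facets.

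Let $F=C\cap\Pi$ be a facet with normal $a$, and let $x\in C$. At every ridge point $p$ of $F$ we have $\omega\ge\pi/2$, so $\nu\in N_C(p)$ by (2.2). Thus
$$\langle\nu,P_\Pi x-p\rangle=\langle\nu,x-p\rangle\le0.$$
Both parts of Lemma 2.6, applied to the body $F$ in $\Pi$, now give $P_\Pi x\in F$.

Take $x$ in the relative interior of another facet, with normal $a'$. Then $x\notin\Pi$, so $P_\Pi x=x+ta$ with $t>0$. Since this point belongs to $C$, we have $\langle a',a\rangle\le0$. $\square$

The next lemma is the main construction. It slides a small part of the boundary across a corner or a curved region.

**Lemma 2.8** *Let $\sin\psi(C)<\theta<1$. After a translation placing $0$ in $\partial C$, there are orthonormal vectors $e,v$ with the following properties. Put $E=e^\perp$ and*
$$\gamma(x)=\inf\{\eta:x+\eta e\in C\}\quad(x\in E),\qquad\Gamma(x)=x+\gamma(x)e\quad(x\in\operatorname{dom}\gamma).$$
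*Then $\gamma\ge0$. Moreover, there are $g\in\mathcal G_\theta(C)$, a $\frac12$-Lipschitz function $\beta:E\to[0,\infty)$, a point $\bar x\in E$ and a constant $M\ge0$ such that, with $h(x)=x+\beta(x)v$ and $\bar y=h(\bar x)$:*

(a) *$h$ maps $\operatorname{dom}\gamma$ onto itself, and $g\circ\Gamma=\Gamma\circ h$ there;*

(b) *$\gamma$ is finite and Lipschitz near $\bar x$, and $\gamma(\bar x)>0$;*

(c) *$\gamma(y)\le M\|y-\bar y\|^2$ for $y$ near $\bar y$, where $M=0$ if $C$ is faceted.*

*Proof* **Step 1: choice of coordinates.** If $C$ is not faceted, Lemma 2.6(a) provides a touched point $p$ lying in no facet. Let $B\subset C$ be a touching ball and $a$ its outer unit normal at $p$. Then $N_C(p)=\mathbb R_+a$, and we put $\omega=0$.

If $C$ is faceted, choose a ridge point $p$ with $\omega<\pi/2$ and $\sin\omega<\theta$. Let $F$ be its facet and $B\subset F$ the touching ball, and let $a,\nu$ be as in (2.2).

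In both cases, translate $p$ to $0$ and put $e=-a$ and $k=\tan\omega$. Then $\gamma$ is convex and $\gamma\ge0=\gamma(0)$.

Every nonzero $n\in N_C(0)$ satisfies $\langle n,e\rangle<0$. If the ray $\mathbb R_+e$ missed $\operatorname{int}C$, separation would give such an $n$ with $\langle n,e\rangle\ge0$. Hence $\eta_0e\in\operatorname{int}C$ for some $\eta_0>0$. It follows that $\gamma$ is bounded, and therefore Lipschitz, near $0$. For small $x\in E$ and $\eta\le\eta_0$, we have $x+\eta e\in C$ if and only if $\eta\ge\gamma(x)$.

**Step 2: the subgradients near $0$.** Let $\Sigma=\{0\}$ in the non-faceted case and $\Sigma=\{t\nu:0\le t\le k\}$ in the faceted case. We claim that
$$x_j\to0,\quad\zeta_j\in\partial\gamma(x_j)\quad\Longrightarrow\quad\operatorname{dist}(\zeta_j,\Sigma)\to0.\tag{2.3}$$

The vectors $n_j=a+\zeta_j\in N_C(\Gamma(x_j))$ are bounded. Let $q$ be the centre of $B$, so that its radius is $R=\|q\|$. Let $n_j'$ be the projection of $n_j$ onto the linear span of $B$. Since $B\subset C$,
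$$0\le\langle n_j',q\rangle+R\|n_j'\|\le\langle n_j,\Gamma(x_j)\rangle\to0.$$
Consequently the component of $n_j'$ orthogonal to $q$ tends to zero.

In the non-faceted case, this component is $\zeta_j$. In the faceted case, $n_j'=\zeta_j$ and $q=-R\nu$. Every subsequence of $\{\zeta_j\}$ then has a further subsequence converging in norm to some $t\nu$. The limit satisfies $a+t\nu\in N_C(0)$, so $0\le t\le k$. This proves (2.3).

Fix $\varepsilon>0$ with $\sin\omega+(k+6)\varepsilon\le\theta$. In the faceted case, put $v=-\nu$. In the other case, let $v$ be any unit vector of $E$ for now; all the estimates below are uniform in $v$. Choose $\rho>0$ so that, for $\|x\|<5\rho$, we have $x+\eta_0e\in C$, $\gamma(x)<\eta_0/2$ and
$$-k-\varepsilon\le\langle\zeta,v\rangle\le\varepsilon,\qquad\|\zeta-\langle\zeta,v\rangle v\|\le\varepsilon,\qquad\forall\zeta\in\partial\gamma(x).\tag{2.4}$$

**Step 3: the mapping on the boundary.** For $0<\tau\le\varepsilon\rho$, put
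$$\beta(x)=\tau\min\{1,(2-\|x\|/\rho)_+\}.$$
This function is $\varepsilon$-Lipschitz, and $\varepsilon<1/2$. Thus $h$ is a homeomorphism of $E$. It is the identity for $\|x\|\ge2\rho$, so it maps the ball $\|x\|<2\rho$ onto itself. Define
$$D(\Gamma(x))=\Gamma(h(x))-\Gamma(x)\quad\text{for }\|x\|<3\rho,$$
and put $D=0$ on the rest of $\partial C$.

Let $\|x\|,\|y\|<3\rho$ and $\delta=\|x-y\|$. Interchanging the points if necessary, assume that $t=\langle y-x,v\rangle\ge0$. Set
$$c=\gamma(x)-\gamma(x+tv),\qquad c'=\gamma(h(x))-\gamma(h(x)+tv).$$
All the arguments have norm less than $5\rho$. Convexity on the line $x+\mathbb Rv$ and $\beta(x)\ge0$ give $c'\le c$. Together with (2.4), this yields
$$-\varepsilon\delta\le c'\le c\le(k+\varepsilon)\delta.$$
The vector $x+tv-y$ is orthogonal to $v$ and has norm at most $\delta$. Also $|\beta(x)-\beta(y)|\le\varepsilon\delta$. Hence (2.4) gives
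$$|\gamma(x)-\gamma(y)-c|\le\varepsilon\delta,\qquad|\gamma(h(x))-\gamma(h(y))-c'|\le(k+2)\varepsilon\delta.$$
Combining these estimates, we arrive at
$$\begin{aligned}\|D(\Gamma(x))-D(\Gamma(y))\|&\le c-c'+(k+4)\varepsilon\delta\\&\le\min\{|\gamma(x)-\gamma(y)|,\ k\delta\}+(k+6)\varepsilon\delta\\&\le\big(\sin\omega+(k+6)\varepsilon\big)\|\Gamma(x)-\Gamma(y)\|.\end{aligned}$$
The last line uses $\min\{\Delta,k\delta\}\le\frac{k}{\sqrt{1+k^2}}\sqrt{\delta^2+\Delta^2}$ for $\Delta\ge0$.

The mapping $D$ vanishes outside $\{\Gamma(x):\|x\|<2\rho\}$. This set is at distance at least $\min\{\rho,\eta_0/2\}$ from $\partial C\setminus\{\Gamma(x):\|x\|<3\rho\}$. Since $\|D\|\le(k+2)\tau$, we conclude that $D$ is $\theta$-Lipschitz on all of $\partial C$ when $\tau$ is small.

**Step 4: extension.** Extend $D$ to $H$ by Lemma 2.4(a). Composing with the projection onto a ball, we retain the bound $\|D\|\le(k+2)\tau$. By the contraction principle, $G=I+D$ is a homeomorphism of $H$. It maps $\partial C$ onto itself, so it permutes the components of $H\setminus\partial C$. One component is $\operatorname{int}C$, and $G(\eta_0e)\in\operatorname{int}C$ for small $\tau$. Therefore $G(C)=C$. The restriction $g=G|_C$ belongs to $\mathcal G_\theta(C)$ and satisfies (a).

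**Step 5: choice of $\bar x$.** In the non-faceted case, $0$ lies in no facet, so there are arbitrarily small $\bar x$ with $\gamma(\bar x)>0$. Take $\tau=\|\bar x\|$ and $v=-\bar x/\tau$. Then $\bar y=0$, and $B\subset C$ gives (c) with $M=1/R$.

In the faceted case, take $\tau<R$ and $\bar x=-\tau v/2$. Then $\bar y=\tau v/2\in\operatorname{ri}F$, which gives (c) with $M=0$. If $\gamma(\bar x)=0$, then $\bar x\in F$ and $0=(\bar x+\bar y)/2\in\operatorname{ri}F$, a contradiction. Thus (b) holds in both cases. $\square$

## 3 Main results

**Theorem 3.1** *Let $C$ be a closed convex set with nonempty interior in a real Hilbert space $H$. The following statements are equivalent:*

(a) *$C$ is non-obtuse;*

(b) *every strictly monotone mapping of $C$ onto itself is removable;*

(c) *problem* (1.2) *has exactly one solution whenever $g\in\mathcal G(C)$ and $T:C\to H$ is strongly monotone and Lipschitz;*

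(d) *$x+\alpha(w-g(x))\in C$ whenever $g\in\mathcal G(C)$, $x,w\in C$ and $0\le\alpha\le\frac12$.*

*Proof* Assume (2.1), and put $s_i(x)=b_i-\langle a_i,x\rangle$. Let $C$ contain the closed ball of radius $R$ about $c$. Suppose that $s_i(x)\le R/2$ for $k$ distinct indices. Summing over them gives
$$kR/2\le\Big\langle\sum a_i,\ x-c\Big\rangle\le\sqrt k\,\|x-c\|.$$
Thus $C$ is defined by finitely many inequalities near each of its points, and
$$N_C(x)=\operatorname{cone}\{a_i:s_i(x)=0\}.\tag{3.1}$$
The signs of the inner products in (2.1) also show that
$$x^{(i)}:=x+s_i(x)a_i\in C,\qquad s_i(x^{(i)})=0,\qquad\forall x\in C.\tag{3.2}$$

Let $g$ be a strictly monotone mapping of $C$ onto itself. Suppose that $s_i(u)=0<s_i(g(u))$. By (3.2) and surjectivity, $g(u)^{(i)}=g(u')$ for some $u'\in C$ with $u'\ne u$. Then
$$0<\langle g(u')-g(u),u'-u\rangle=-s_i(g(u))\,s_i(u')\le0,$$
which is impossible. The inverse of $g$ is also strictly monotone, so
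$$s_i(u)=0\iff s_i(g(u))=0.\tag{3.3}$$
In view of (3.1), this proves (b).

If $T$ is $\mu$-strongly monotone and $L$-Lipschitz, then $P_C(I-\mu L^{-2}T)$ is a contraction with constant $(1-\mu^2/L^2)^{1/2}$. Its fixed point is the unique solution of (1.3). Hence (b) implies (c).

For $g\in\mathcal G(C)$, (3.2) and (3.3) give $s_i(g(x))\le\|g(x)-g(x^{(i)})\|\le2s_i(x)$. Consequently,
$$s_i\big(x+\alpha(w-g(x))\big)=s_i(x)+\alpha s_i(w)-\alpha s_i(g(x))\ge0$$
for $0\le\alpha\le1/2$. This proves (d).

Conversely, assume that (a) fails. By Lemma 2.7, $\psi(C)<\pi/2$. Take any $\theta\in(\sin\psi(C),1)$, apply Lemma 2.8, and put $u=\Gamma(\bar x)$. Then $g(u)=\bar y$ and $\langle u,e\rangle>0$. Lemma 2.8(c) shows that a normal at $\bar y$ has zero component in $E$. Since $\gamma\ge0$ and $C$ has interior points,
$$N_C(g(u))=-\mathbb R_+e.\tag{3.4}$$
On the other hand, $-e\notin N_C(u)$, because $0\in C$. Thus (b) fails.

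Next, define $T$ by the familiar rank-two quasi-Newton formula
$$Tx=x-\frac{\langle x,u\rangle}{\|u\|^2}u+\frac{\langle x,e\rangle}{\langle u,e\rangle}e.$$
This bounded self-adjoint operator satisfies $\langle Tx,x\rangle>0$ for $x\ne0$, and it is the identity on $\{u,e\}^\perp$. It is therefore strongly monotone. Since $T0=0$ and $Tu=e$, both $0$ and $u$ solve (1.2). Thus (c) fails.

Finally, $u\in\partial C$, so there is a nonzero $n\in N_C(u)$. It is not a positive multiple of $-e$. By (3.4), $\langle n,w-g(u)\rangle>0$ for some $w\in C$. Hence
$$u+\alpha(w-g(u))\notin C,\qquad\forall\alpha>0,\tag{3.5}$$
and (d) fails. $\square$

**Remark 3.2** It is enough that $C$ have nonempty interior in its closed affine hull, since one may work in that hull and project $T$ onto its direction space. Every nonempty closed convex subset of $\mathbb R^d$ is covered in this way. Infinite-dimensional sets with empty relative interior are not covered.

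Non-obtuse sets include boxes and orthants in $\mathbb R^d$, probability simplices, the cone $\{x_1\le\dots\le x_d\}$, finite products of these sets, and $\{x\in\ell^2:|x_i|\le1\ \forall i\}$. The compact non-obtuse bodies in the plane are the rectangles and the triangles with no obtuse angle.

We next determine how far $g$ must be from the identity before it can have an effect.

**Theorem 3.3** *Let $C$ be a convex body in $H$, and let $0\le\theta<1$.*

(a) *If $\theta<\sin\varphi(C)$, every $g\in\mathcal G_\theta(C)$ is removable.*

(b) *If $\theta>\sin\psi(C)$, there are a non-removable $g\in\mathcal G_\theta(C)$ and a strongly monotone continuous affine $T$ for which* (1.2) *has at least two solutions. The displacement $\sup_C\|g-I\|$ can be made arbitrarily small.*

(c) *If $C$ is a polytope in $\mathbb R^d$ and $\theta<\sin\psi(C)$, every $g\in\mathcal G_\theta(C)$ with $\sup_C\|g-I\|<\delta$ is removable, where $\delta>0$ depends only on $C$.*

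*Proof* Part (b) was established in the proof of Theorem 3.1, since the displacement in Lemma 2.8 is at most $(k+2)\tau$.

In (a) and (c), the body is faceted. Let $g\in\mathcal G_\theta(C)$ and $\chi=\arcsin\theta$. For $u\ne u'$, the angle between $g(u')-g(u)$ and $u'-u$ is at most $\chi$. We use only this property and the fact that $g$ is a homeomorphism, so each argument also applies to $g^{-1}$.

Let $n\in N_C(u)$ be a unit vector. Since $g$ is onto, every nonzero vector $w-g(u)$ with $w\in C$ makes an angle of at least $\pi/2-\chi$ with $n$. In particular, $g(u)\in\partial C$. Hence $g$ restricts to a homeomorphism of $\partial C$.

If $g(u)\in\operatorname{ri}F'$ for a facet $F'$ with normal $a'$, the directions of the vectors $w-g(u)$ fill the half-space $\langle a',\cdot\rangle\le0$. This forces $\angle(n,a')\le\chi$. Thus, for facets $F,F'$ with normals $a,a'$,
$$g(F)\cap\operatorname{ri}F'\ne\emptyset\quad\Longrightarrow\quad\angle(a,a')\le\chi.\tag{3.6}$$

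We now show that $g(F)\subset F$ for every facet $F$. In case (a), let $U$ be the union of the relative interiors of the facets. Both $U$ and $g^{-1}(U)$ are open and dense in $\partial C$, so $g^{-1}(U)\cap\operatorname{ri}F$ is dense in $F$. By (3.6), this subset is mapped into $F$. Continuity gives the assertion.

In case (c), choose $\delta$ so that each facet has a point whose $\delta$-neighbourhood in $\partial C$ lies in the relative interior of that facet. Then $V=g(\operatorname{ri}F)$ is connected, is open in $\partial C$, and meets $\operatorname{ri}F$. By (3.6), it misses the relative interiors of the facets adjacent to $F$. Being open, it misses these facets altogether. They cover the relative boundary of $F$, so $V\subset\operatorname{ri}F$. Again $g(F)\subset F$.

It remains to pass from facets to normal cones. Fix $u\in C$ and $w\in\operatorname{int}C$, and let $C$ contain the closed ball of radius $R$ about $w$. Choose a neighbourhood $W$ of $u$ with $\|g(p)-g(u)\|\le R$ for $p\in W\cap C$. If a facet with normal $a$ contains a point $p\in W$, it also contains $g(p)$. Therefore
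$$\langle a,w-g(u)\rangle\le\langle a,w-g(p)\rangle+R\le0.$$
For $x_t=u+t(w-g(u))$ with $t>0$, it follows that
$$\langle a,x_t-p\rangle\le0.\tag{3.7}$$

Suppose that $x_t\notin C$ along a sequence $t\downarrow0$. The points where $[w,x_t]$ meets $\partial C$ tend to $u$, by continuity of the gauge of $C-w$. Lemma 2.6(b) and the density of the facets then contradict (3.7). So $x_t\in C$ for small $t$.

Every $n\in N_C(u)$ consequently satisfies $\langle n,w-g(u)\rangle\le0$. As $w\in\operatorname{int}C$ was arbitrary, $N_C(u)\subset N_C(g(u))$. The same argument for $g^{-1}$ gives equality. $\square$

**Remark 3.4** The displacement restriction in (c) cannot be dropped. For $N\ge9$, let $w_j=(\cos\frac{\pi j}N,\sin\frac{\pi j}N)$ and consider the antiprism
$$C_N=\Big\{(x,\eta)\in\mathbb R^2\times\mathbb R:\ |\eta|\le\tan^2\frac{\pi}{2N},\ \ \langle x,w_j\rangle+(-1)^j\eta\le1,\ \ 1\le j\le2N\Big\}.$$
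Each lateral triangle meets one base at exterior angle $\pi/4$, and two other triangles at exterior angles greater than $\pi/2$. Thus $\psi(C_N)=\pi/4$. The rotation through $2\pi/N$ is not removable, yet it belongs to $\mathcal G_\theta(C_N)$ with $\theta=2\sin(\pi/N)<\sin(\pi/4)$. For a general body, we do not locate the critical constant within $[\sin\varphi(C),\sin\psi(C)]$.

We turn to the cost of solving (1.2). Let $K\subset\mathbb R^d$ be a compact convex body, and let $g\in\mathcal G(K)$ act on $C=K^m$ factor by factor. Problem (1.2) is solvable for every continuous $T$, by Brouwer's theorem applied to $w\mapsto P_C(w-Tg^{-1}(w))$. Call $u\in C$ an *$\varepsilon$-solution* if
$$\mathcal R(u):=\|g(u)-P_C(g(u)-Tu)\|\le\varepsilon\sqrt m.$$
An algorithm knows $K$, $g$ and the constants of the problem, and it learns about $T$ by evaluating it.

**Theorem 3.5** *Let $K\subset\mathbb R^d$ be a compact convex body, and let $0\le\theta<1$.*

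(a) *Suppose that $K$ is non-obtuse or that $\theta<\sin\varphi(K)$. Let $g\in\mathcal G_\theta(K)$, and let $T:K^m\to\mathbb R^{dm}$ be $\mu$-strongly monotone and $L$-Lipschitz. Then an $\varepsilon$-solution can be found with at most*
$$\left\lceil\frac{2L^2}{\mu^2}\log_+\frac{(4+L)\operatorname{diam}K}{\varepsilon}\right\rceil$$
*evaluations of $T$.*

(b) *Suppose that $\theta>\sin\psi(K)$; such a $\theta$ exists whenever $K$ is not non-obtuse. Then there are $g\in\mathcal G_\theta(K)$ and $\mu,L,\varepsilon>0$, all independent of $m$, with the following property. Every algorithm, possibly randomized, that finds an $\varepsilon$-solution for all $\mu$-strongly monotone $L$-Lipschitz $T:K^m\to\mathbb R^{dm}$ requires $2^{\Omega(m)}$ evaluations in the worst case.*

*Proof* (a) By Theorems 3.1 and 3.3, $g$ is removable on $K$, and hence on $K^m$. The iterates $u_{n+1}=P_C(u_n-\mu L^{-2}Tu_n)$ therefore converge to the solution $u^*$ of (1.2). The function $\mathcal R$ is $(4+L)$-Lipschitz and vanishes at $u^*$. Thus
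$$\mathcal R(u_n)\le(4+L)\,e^{-n\mu^2/(2L^2)}\sqrt m\operatorname{diam}K,$$
which gives the bound.

(b) Apply Lemma 2.8 to $K$, and use its notation.

**Step 1: an operator on one factor.** Write a point of $K$ as
$$X=\bar x+\xi v+w+\eta e,\qquad w\perp v,e.$$
Here $\eta$ is nonnegative and bounded. The convex function $\gamma_0(\xi)=\gamma(\bar x+\xi v)$ is positive near $0$ and vanishes at $\beta(\bar x)>0$. So there are $\ell_0,\kappa>0$ such that it is Lipschitz on $[-\ell_0,\ell_0]$, with all difference quotients there at most $-\kappa$.

Let $0<\ell\le\ell_0$, and let $[\xi]$ denote the projection of $\xi$ onto $[0,\ell]$. Let $\sigma:\mathbb R\to[0,\ell]$ be the inverse of $\gamma_0|_{[0,\ell]}$, extended continuously by constants. It is nonincreasing and $\kappa^{-1}$-Lipschitz, and
$$\sigma(\gamma_0(\xi))=[\xi],\qquad|\xi|\le\ell_0.\tag{3.8}$$
Define
$$q(\eta)=\frac{\ell-\sigma(\eta)}\kappa+\ell(1+\eta),\qquad S(X)=(\xi-\sigma(\eta))v+w+q(\eta)e.$$
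The operator $S$ is Lipschitz. On $K$ we have $q>0$ and $q=O(\ell)$. Here and below, the constants in $O(\cdot)$ depend only on the data of Lemma 2.8.

Denote differences between two points by $\Delta$. Since $-\kappa^{-1}\Delta\sigma\,\Delta\eta\ge(\Delta\sigma)^2$,
$$\begin{aligned}\langle\Delta S,\Delta X\rangle&\ge(\Delta\xi)^2-\Delta\sigma\,\Delta\xi+(\Delta\sigma)^2+\|\Delta w\|^2+\ell(\Delta\eta)^2\\&\ge\tfrac34(\Delta\xi)^2+\|\Delta w\|^2+\ell(\Delta\eta)^2.\end{aligned}\tag{3.9}$$

**Step 2: solutions of the perturbed problem.** We claim that there is $M_1>0$ such that, for all sufficiently small $\ell$, all $X\in K$ and all real $p$ with $|p|\le\ell$,
$$pv-S(X)\in N_K(g(X))\quad\Longrightarrow\quad|\xi-[\xi]-p|\le M_1\ell^2.\tag{3.10}$$

Put $Z=(\xi-\sigma(\eta)-p)v+w$, so that the normal in (3.10) is $-Z-q(\eta)e$. Its $e$-component is negative. Hence $g(X)=\Gamma(y)$ for some $y$, and $\zeta=-Z/q(\eta)$ belongs to $\partial\gamma(y)$. By Lemma 2.8(a) and the injectivity of $g$, we have $X=\Gamma(x)$ with $h(x)=y$. Since $\bar y$ minimizes $\gamma$,
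$$\langle Z,y-\bar y\rangle\le0.$$

For $z=x-\bar x=\xi v+w$, we have $\|Z-z\|\le2\ell$ and $\|y-\bar y-z\|\le\frac12\|z\|$. It follows that
$$\tfrac12\|z\|^2\le\langle z,y-\bar y\rangle\le2\ell\|y-\bar y\|\le3\ell\|z\|.$$
Thus $\|z\|\le6\ell$ and $\|y-\bar y\|\le9\ell$. If $\zeta\ne0$, the subgradient inequality and Lemma 2.8(c) yield
$$\ell\|\zeta\|\le\gamma(y+\ell\zeta/\|\zeta\|)\le100M\ell^2.$$
In any case,
$$\|Z\|\le100M\ell\,q(\eta)=O(\ell^2).\tag{3.11}$$
In particular, $\|w\|=O(\ell^2)$. Lemma 2.8(b) gives $\eta=\gamma(x)=\gamma_0(\xi)+O(\ell^2)$, and then (3.8) gives $\sigma(\eta)=[\xi]+O(\ell^2)$. The bound (3.11) on the $v$-component of $Z$ now proves (3.10).

**Step 3: the constants.** Take $\Lambda,\varepsilon_0$ from Lemma 2.5, and put $c_0=1/(4(\Lambda+1))$. Fix $\ell$ so small that (3.10) holds and $2M_1\ell/c_0\le\varepsilon_0/2$. The function
$$r(X,p)=\|g(X)-P_K(g(X)-S(X)+pv)\|$$
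is continuous on $K\times[-\ell,\ell]$. By (3.10) and compactness, there is $r_0>0$ such that
$$r(X,p)<r_0\quad\Longrightarrow\quad|\xi-[\xi]-p|<2M_1\ell^2.\tag{3.12}$$
Put $\varepsilon=\varepsilon_0r_0/2$.

**Step 4: the reduction.** Let $\Phi:[0,1]^m\to[0,1]^m$ be $\Lambda$-Lipschitz. For $u=(X_1,\dots,X_m)\in K^m$, define
$$o_j=[\xi_j]/\ell,\qquad p_j=c_0\ell\,(\Phi_j(o)-o_j),\qquad(Tu)_j=S(X_j)-p_jv.\tag{3.13}$$
Then $|p_j|\le\ell$, and $(p_j)_j$ is a $\frac14$-Lipschitz function of $(\xi_j)_j$. By (3.9), $T$ is strongly monotone with $\mu=\min\{\frac12,\ell\}$. It is Lipschitz with $L=\operatorname{Lip}S+\frac14$. Each evaluation of $T$ uses one evaluation of $\Phi$.

If $\xi_j>\ell$, then $o_j=1$ and $p_j\le0$. If $\xi_j<0$, then $o_j=0$ and $p_j\ge0$. Consequently, in all cases,
$$|p_j|\le|\xi_j-[\xi_j]-p_j|.\tag{3.14}$$

Let $u$ be an $\varepsilon$-solution. Since $\mathcal R(u)^2=\sum_jr(X_j,p_j)^2$, at most $\varepsilon_0^2m/4$ indices satisfy $r(X_j,p_j)\ge r_0$. For these indices, $|\Phi_j(o)-o_j|\le1$. For the others, (3.12) and (3.14) give $|\Phi_j(o)-o_j|\le\varepsilon_0/2$. Therefore
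$$\|\Phi(o)-o\|^2\le\varepsilon_0^2m/2,$$
and Lemma 2.5 gives the lower bound. $\square$

We close with three consequences. The first concerns the system (1.4).

**Corollary 3.6** *Let $C$ be a non-obtuse convex body, let $g_1,g_2,g_3\in\mathcal G(C)$, and let $f_i,T_i$ be arbitrary. Then* (1.4) *is equivalent to the classical variational inequality on $C^3$ for the operator*
$$A(x,y,z)=\begin{pmatrix}g_1(x)-f_1(y)+sT_1(y,z,x)\\ g_2(y)-f_2(z)+tT_2(z,x,y)\\ g_3(z)-f_3(x)+rT_3(x,y,z)\end{pmatrix}.$$
*Algorithm* 2.1 *is well defined whenever $\alpha_n\le\frac12$ for all $n$. On every other convex body, there are data with $g_i\in\mathcal G(C)$ and a starting point for which $x_1\notin C$ for every $\alpha_0>0$.*

*Proof* The equation $g_i(u)=P_C(b)$ means that $b-g_i(u)\in N_C(g_i(u))=N_C(u)$. This proves the equivalence. The explicit step stays in $C$ by Theorem 3.1(d). The implicit steps are uniquely solvable because $g_2$ and $g_3$ are bijections. For the last assertion, take $g_1=g$, $x_0=u$ and $w$ from (3.5), with $f_1=I$ and $T_1(y,z,x)=(y-w)/s$. $\square$

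**Corollary 3.7** *Let $K$ be a convex polygon, or a polytope in $\mathbb R^d$ whose facets all touch a common inscribed ball. Suppose that its largest dihedral angle $\vartheta$ is obtuse. If $\theta<\sin\vartheta$, the conclusions of Theorems* 3.3(a) *and* 3.5(a) *hold. If $\sin\vartheta<\theta<1$, the conclusions of Theorems* 3.3(b) *and* 3.5(b) *hold.*

*Proof* It suffices to show that a closest pair of facet normals belongs to adjacent facets, for then $\varphi(K)=\psi(K)=\pi-\vartheta$. For a polygon, this follows from the cyclic order of the normals.

In the other case, normalize $K=\{x:\langle a_i,x\rangle\le1\}$ with $\|a_i\|=1$. Let $c=\langle a_1,a_2\rangle$ be the largest inner product of distinct normals, and put $x=(a_1+a_2)/(1+c)$. The first two constraints are active at $x$. The others satisfy $\langle a_j,x\rangle\le2c/(1+c)<1$. Hence the two facets are adjacent. $\square$

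For example, the critical constant is $\sin(2\pi/N)$ for a regular $N$-gon with $N\ge5$. It is $2\sqrt{d-1}/d$ for the $\ell^1$ ball in $\mathbb R^d$ with $d\ge3$.

**Corollary 3.8** *Let $K\subset\mathbb R^d$ be a full-dimensional polytope with an obtuse dihedral angle, and let $\sin\psi(K)<\theta<1$. There are $g\in\mathcal G_\theta(K)$ and $\mu,L>0$ with the following property. For every $m$ and every nonempty closed set $Y\subset[0,1]^m$, there is a $\mu$-strongly monotone $L$-Lipschitz $T$ such that the solution set of* (1.2) *on $K^m$ is an injective affine image of $Y$.*

*Proof* Following the idea of Robbins [22], fix $y_0\in Y$ and put
$$\Phi(o)=o+m^{-1/2}\operatorname{dist}(o,Y)(y_0-o).$$
This is a $2$-Lipschitz self-mapping of the cube with fixed point set $Y$. Define $T$ by (3.13) with $c_0=1/12$ and a small $\ell$.

Since $K$ is faceted, $M=0$. At a solution of (1.2), (3.11) gives $Z=0$ in each factor. Hence $w_j=0$, $\eta_j=\gamma_0(\xi_j)$ and $\xi_j-[\xi_j]=p_j$. By (3.14), $p_j=0$. Thus $o\in Y$ and $X_j=\Gamma(\bar x+\ell o_jv)$.

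Conversely, at such a point $(Tu)_j$ is a positive multiple of $e$, while $g(X_j)$ lies in the facet with normal $-e$. So the point solves (1.2). Finally, $\gamma_0$ is affine on $[0,\ell]$ for small $\ell$, because $K$ is a polytope. The parametrization by $o$ is therefore affine and injective. $\square$
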